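# Certifying Noise with Additions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified differential privacy rests on random variable commitments, in which a curator commits to noise that provably has the right distribution and yet stays hidden. In the Binomial scheme of Bell, Goldwasser, Kim, and Watson (CRYPTO 2024), the noise commitment is a public linear combination of commitments made before any public coin is flipped. Later schemes for other distributions have the curator prove a computation after it has seen its noise. *Which distributions can be certified by linear combinations alone, and from how many commitments?* We call such schemes *linear* and prove three results. The lower bounds assume a commitment modulus that is large relative to the noise and to the number of commitments.

1. The Binomial scheme is essentially optimal. An exact linear scheme for $\mathrm{Binomial}(N,1/2)$ needs $(1-o(1))N$ commitments when the modulus is superpolynomial in $N$.
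2. We determine the cost of every symmetric unimodal distribution with finite integer support and rational probabilities, up to a square and to factors polynomial in its range and precision. With statistical error $e^{-\lambda}$, discrete Laplace noise of parameter $\epsilon\le1$ costs $\mathrm{poly}(\lambda,\log(1/\epsilon))$ commitments. Discrete Gaussian noise of scale $\sigma\ge1$ costs $\exp(\Theta(\sqrt\lambda/\sigma))$, up to factors $\mathrm{poly}(\lambda,\log\sigma)$.
3. For small $\delta\le\epsilon^2\le1$, an $(\epsilon,\delta)$-private count with root-mean-square error $s/\epsilon$ costs $\Theta(\log^2(1/\delta)/s^2)$ commitments, for all $s$ from a large constant up to $O(\sqrt{\log(1/\delta)})$. The optimal mechanism counts runs of coin flips.

## 1 Introduction

A curator who publishes private statistics has something to gain from adding less noise than promised, and a single release will not give this away. Bell, Goldwasser, Kim, and Watson [5] showed how to hold the curator to its promise. Their main tool is a *random variable commitment scheme* (RVCS). A Dealer (the curator) and a Player (the auditor) produce a commitment to a draw from an agreed distribution, and only the Dealer learns the draw. The commitment is added homomorphically to a commitment to the true answer, and the sum is opened.

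The definition gives the Dealer one way to interfere. It may look at the draw and abandon the protocol if it dislikes the result [5, Remark 4.1]. The Player notices the failure. But if failed attempts at generating noise are retried, the Dealer can select a small draw.

**The Case of the Binomial Mechanism.** The construction in [5] can avoid this problem. The Dealer commits to $N$ bits and proves that they are bits. The Player then flips $N$ coins, and the noise is the number of positions where the two strings differ. This is an affine function of the committed bits, so anyone can compute the noise commitment. If the proofs finish before the coins are flipped, the Dealer has nothing left to withhold.

Standard samplers for Laplace and Gaussian noise compare, branch, and reject, and an additive homomorphism can do none of these. One might therefore expect this property to be limited to sums of simple variables.

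**This Work.** We ask **which noise distributions can be committed to in this way, and at what cost.**

### 1.1 Our contributions

**Linear Random Variable Commitments.** In a *linear scheme*, the Dealer commits to a vector $w\in\mathbb Z_q^d$ and proves that it lies in an admissible set. The Player then picks an affine map $\ell$, and the noise is $\ell(w)$. Either party's honest choice must give the noise the right distribution, whatever the other party chooses. We call $d$ the *dimension*.

This form is forced. Any exact protocol that only combines commitments linearly, and that the Dealer cannot bias by stopping, contains a linear scheme (Proposition 3.2). We prove lower bounds on the dimension, give a general construction, and find the optimal trade-off between dimension and accuracy for counting queries.

**Prior Work.** The Binomial protocols of [5] and of Biswas and Cormode [6] use $\Theta(\log(1/\delta)/\epsilon^2)$ committed bits per query. Constructions for Laplace and Gaussian noise were left open in [5]. Meisingseth, Rechberger, and Schmid [16] built RVCSs for all efficiently sampleable distributions, together with a certified Laplace mechanism. Sun and He [19] verify discrete Laplace noise in a distributed setting. Both works prove the execution of a sampler on randomness that the prover already knows, so their schemes are not linear.

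A general linear scheme follows from an idea used for randomized response [2]: commit to a shuffled table with the right frequencies, and let the Player pick an entry. An atom of mass $p$ requires at least $1/p$ entries. For Laplace or Gaussian noise with error $e^{-\lambda}$, the table therefore has size exponential in $\lambda$. We know of no earlier polynomial-size linear scheme for these distributions, and of no earlier lower bound on dimension.

**Structure of Manuscript.** Section 2 gives preliminaries, and Section 3 defines linear schemes. Section 4 develops the lower-bound method. Section 5 gives the general construction and treats Laplace and Gaussian noise. Section 6 treats counting queries.

### 1.2 Technical Overview of Contributions

We say that the modulus is *large* if $q>2K^2(d+1)$, where $K$ is the largest absolute noise value that the scheme can produce. Our constructions need only $q>2K$.

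The values $\ell(w)$ form a low-rank matrix in which every row and every column has the noise distribution. The rank of such a matrix is at least the squared ratio of its largest deviation to its standard deviation. For the Binomial distribution this squared ratio is $N$.

**Theorem 1.** *Every exact linear scheme for $\mathrm{Binomial}(N,1/2)$ over $\mathbb Z_q$ has dimension*
$$d\ \ge\ N-\frac{3(N+1)\log(N+1)}{2\log q}.$$

With the 252-bit group used in [5], this gives $d\ge0.9N$ for all $N<2^{16}$.

The same argument shows that a rare event alone is expensive: $\mathrm{Bernoulli}(p)$ needs dimension about $1/p$. Our second result says that a rare value is cheap when it is far from the mode and the values in between are not too rare.

**Theorem 2.** *Let $\mathcal Z$ be a nonconstant distribution whose support is an interval of integers within $[-K,K]$. Suppose that $0$ is a mode and that the probabilities $p_i$ have a common denominator below $2^\beta$. Put*
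$$\Lambda=\max\{p_i^{-1/|i|}: i\ne0,\ p_i>0\}.$$
*Then $\mathcal Z$ has an explicit exact linear scheme of dimension $O(\beta K^5\Lambda)$. Conversely, every exact linear scheme for $\mathcal Z$ with large modulus satisfies*

- *$d+1\ge\Lambda/(8K^3)$ if $\mathcal Z$ is nonnegative with $p_0\ge p_1\ge\cdots$, and*
- *$d+1\ge\sqrt\Lambda/(16K^3)$ if $\mathcal Z$ is symmetric about $0$ and unimodal.*

To produce a rare value $j$, each party picks a Reed–Solomon codeword of length $j$, and the noise is the number of agreements. The codewords coincide with a probability that can be exponentially small. Otherwise they agree in only a few places. We mix one such gadget for each $j$, and choose the weights so that accidental agreements are accounted for exactly.

**Theorem 3.** *Let $\lambda$ be sufficiently large.*

1. *For $0<\epsilon\le1$, some distribution within total variation distance $e^{-\lambda}$ of the discrete Laplace distribution of parameter $\epsilon$ has an explicit exact linear scheme of dimension $O((\lambda+\log(1/\epsilon))^6)$.*
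2. *For $\sigma\ge1$, the same holds for the discrete Gaussian of scale $\sigma$, with dimension $e^{\sqrt\lambda/\sigma}\cdot\mathrm{poly}(\lambda,\log\sigma)$.*
3. *Every linear scheme for that Gaussian with error $e^{-\lambda}$ and large modulus has dimension at least $e^{\sqrt\lambda/(24\sigma)}/(12\lambda)$.*

So for $1\le\sigma\le2^{\mathrm{poly}(\lambda)}$ and large modulus, the discrete Gaussian has polynomial dimension exactly when $\sigma=\Omega(\sqrt\lambda/\log\lambda)$.

Finally, suppose that any private noise distribution is acceptable. The optimal dimension can then be found up to a constant factor.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $0<\epsilon\le1$, $0<\delta\le\min\{\epsilon^2,e^{-7}\}$, and $L=\ln(1/\delta)$.*

1. *For every $s\ge C$, there is an explicit exact linear scheme of dimension $O(L+L^2/s^2)$ whose noise makes a counting query $(\epsilon,\delta)$-DP with root-mean-square error at most $s/\epsilon$.*
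2. *Suppose that a linear scheme with large modulus makes a counting query $(\epsilon,\delta)$-DP when both parties are honest and $\ell$ is public. If every admissible $w$ gives root-mean-square error at most $s/\epsilon$, then $d\ge L^2/(384s^2)$.*

Up to constant factors in the error, the accuracy of the Binomial mechanism thus costs $\Theta(L)$ commitments, compared with $\Theta(L/\epsilon^2)$ in [5, 6]. The accuracy of the Laplace mechanism costs $\Theta(L^2)$.

### 1.3 Discussion and Related Works

**Scope.** Our lower bounds allow arbitrary proofs about $w$ before the Player's final coins. They do not apply to protocols that prove a computation afterwards, such as [16, 19], or to fully homomorphic commitments [12]. Linear schemes protect the generation of noise, and a curator can still visibly refuse to answer a query. Theorems 2 and 3 are feasibility results. We have not optimized constants or implemented the schemes.

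**Lotteries and Low-Rank Matrices.** A matrix whose rows and columns all have a prescribed distribution is a jointly controlled lottery [3], or a weighted frequency square. We study its minimum rank. Lemma 4.1 is the standard leverage-score identity. Applying polynomials to the entries of a low-rank matrix is also a familiar method [10, 1], as is testing equality with Reed–Solomon fingerprints. The new step is to make the errors of the fingerprint part of the target distribution.

## 2 Preliminaries

Throughout, $q$ is an odd prime and $\log$ has base 2.

**Distributions and Privacy.** Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. Adding noise $\mathbf Z$ to a counting query is $(\epsilon,\delta)$-DP when $\mathbf Z$ and $\mathbf Z+1$ are $(\epsilon,\delta)$-close.

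The discrete Laplace and discrete Gaussian distributions give $i\in\mathbb Z$ probability proportional to $e^{-\epsilon|i|}$ and $e^{-i^2/2\sigma^2}$, respectively. For the Gaussian with $\sigma\ge1$,
$$\Pr[|\mathbf Z|\ge t]\le2e^{-t^2/2\sigma^2},\qquad \Pr[\mathbf Z=i]\ge\frac{e^{-i^2/2\sigma^2}}{4\sigma}.\tag{1}$$
The first bound is in [7]. The second holds because the normalizing sum is at most $1+\sigma\sqrt{2\pi}$.

**Commitments and Proofs.** Pedersen commitments over $\mathbb Z_q$ [18] are perfectly hiding, additively homomorphic, and binding under the discrete logarithm assumption. Every polynomial-size Boolean circuit on committed bits has a polynomial-size, perfectly witness-indistinguishable $\Sigma$-protocol [8, 9]. Each bit constraint or product constraint costs $O(1)$ exponentiations. We use the usual extractor, which runs in expected polynomial time and returns a witness whenever the proof is accepted, except with negligible probability [13].

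**Random Variable Commitments.** An RVCS for $\mathcal Z$ [5, Definition 4.3] has three properties.

- Honest parties produce a correctly distributed commitment to $\mathbf Z\sim\mathcal Z$.
- Against any Player, the committed value conditioned on acceptance has distribution $\mathcal Z$.
- Against an efficient Dealer, an opening can be extracted. Its distance from $\mathcal Z$ is at most the rejection probability plus a negligible term.

We allow this extraction to take expected polynomial time. See [16] for a discussion of knowledge soundness in the definition.

## 3 Linear Random Variable Commitments

**Definition 3.1 (Linear Scheme).** A *linear scheme of dimension $d$* consists of a set $W\subseteq\mathbb Z_q^d$, a distribution $\mu$ on $W$, and a distribution $\nu$ on affine maps $\ell:\mathbb Z_q^d\to\mathbb Z_q$. Its *noise matrix* $M$ has a row for each $w\in W$ and a column for each $\ell$ in the support of $\nu$. The entry $M(w,\ell)$ is the representative of $\ell(w)$ in $(-q/2,q/2)$.

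The scheme is *exact for $\mathcal Z$* if every row has distribution $\mathcal Z$ under $\nu$, and every column has distribution $\mathcal Z$ under $\mu$. It has *error $\eta$* if all these distributions are within total variation distance $\eta$ of $\mathcal Z$.

The scheme is *explicit* if $W\subseteq\{0,1\}^d$ is decidable in polynomial time, and $\mu$ and $\nu$ can be sampled exactly in expected polynomial time. Time is measured in $d$ and the length of the parameters.

**Construction 3.1.** Given an explicit scheme:

1. The Dealer samples $w\sim\mu$ and commits to its coordinates.
2. The Dealer proves knowledge of an opening in $W$. The Player rejects if the proof fails.
3. The Player publishes coins that determine $\ell\sim\nu$. Both parties apply $\ell$ homomorphically to the commitments.

**Proposition 3.1.** *Suppose that the scheme has polynomial dimension and is exact for a nonconstant $\mathcal Z$. Under the discrete logarithm assumption, Construction 3.1 is an RVCS for $\mathcal Z$. Moreover, for every efficient Dealer and every event $E$, the extracted value $\mathbf Z$ satisfies*
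$$\big|\Pr[\text{accept and }\mathbf Z\in E]-\Pr[\text{accept}]\cdot\mathcal Z(E)\big|\le\mathrm{negl}.$$

*Proof.* **Correctness:** Every column is nonconstant, so every $\ell$ has a nonzero linear part. The output commitment therefore has uniform randomness, independent of its value.

**Cheating Player:** By perfect hiding and witness indistinguishability, the Player's view is independent of $w$. Given that view, $\ell$ is fixed and $w\sim\mu$. Hence $\ell(w)\sim\mathcal Z$.

**Cheating Dealer:** Acceptance is decided, and $w\in W$ is extracted, using only Steps 1 and 2. The map $\ell$ is independent of both. Hence $\ell(w)\sim\mathcal Z$ given acceptance and successful extraction. The homomorphism supplies the opening. □

For the converse, consider an RVCS with any number of rounds, in which the Player rejects if a message is missing. Call it *$d$-additive* if the honest Dealer sends $d$ commitments to values that it knows, and the output is an affine combination of these with coefficients determined by the Player's view.

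**Proposition 3.2.** *Take a $d$-additive RVCS for $\mathcal Z$. Suppose that an otherwise honest Dealer cannot change the distribution of the committed value, conditioned on acceptance, by any rule for withholding its last message. Then $\mathcal Z$ has an exact linear scheme of dimension $d$.*

*Proof.* Consider a Dealer that sends its last message for only one value of its coins and the transcript so far. By hypothesis, the committed value has distribution $\mathcal Z$ given that value. Now consider an otherwise honest Player that accepts for only one value of its view. By cheating-Player soundness, the committed value has distribution $\mathcal Z$ given that view.

Fix a possible transcript up to and including the Dealer's last message. Given this transcript, the two parties' coins are independent. The Dealer's coins determine the committed vector $w$, and the Player's coins determine the affine map $\ell$. Let $\mu$ and $\nu$ be their conditional distributions, and let $W$ be the support of $\mu$. The first paragraph gives the row and column conditions. □

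## 4 Lower Bounds via Rank

We begin with a statement about real matrices.

**Lemma 4.1.** *Let $A$ be a finite real matrix of rank at most $r$, and let $\nu$ be a fully supported distribution on its columns. If $\mathbb E_{\ell\sim\nu}A(w,\ell)^2\le V$ for every row $w$, then*
$$\mathbb E_{\ell\sim\nu}\max_wA(w,\ell)^2\le rV.$$

*Proof.* Let $(\varphi_i)$ be an orthonormal basis of the row space in $L^2(\nu)$. The coefficients of each row in this basis have squared norm at most $V$. By Cauchy–Schwarz, $A(w,\ell)^2\le V\sum_i\varphi_i(\ell)^2$ for all $w$ and $\ell$. The right side has expectation at most $rV$. □

A noise matrix has rank at most $d+1$ modulo $q$. A standard determinant argument controls its real rank.

**Lemma 4.2.** *Suppose that a noise matrix has real rank $r$ and entries in $[-K,K]$. If $d+1\le t\le r$, then $q^{t-d-1}\le(K^2t)^{t/2}$. In particular, $r\le2d+1$ if the modulus is large.*

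*Proof.* Take a nonsingular $t\times t$ submatrix. Its rank modulo $q$ is at most $d+1$, so its Smith normal form shows that $q^{t-d-1}$ divides its determinant. Hadamard's inequality bounds the absolute value of that determinant by $(K^2t)^{t/2}$. If $r\ge2d+2$, then taking $t=2d+2$ gives $q\le2K^2(d+1)$. □

**Theorem 4.3 (restated Theorem 1).** *An exact linear scheme for $\mathrm{Binomial}(N,1/2)$ satisfies $N-d\le\frac{3(N+1)\log(N+1)}{2\log q}$.*

*Proof.* Subtract $N/2$ from every entry of $M$ to obtain $A$. Each row of $A$ has second moment $N/4$, and each column contains $N/2$. Lemma 4.1 gives $\operatorname{rank}A\ge N$.

The $\mu$-average of the rows of $M$ is the constant $N/2$. So the row space of $M$ contains the constants and the rows of $A$. These are orthogonal in $L^2(\nu)$, which gives $\operatorname{rank}M\ge N+1$. If $d<N$, apply Lemma 4.2 with $t=N+1$ and $K=N$. □

Polynomials give further obstructions. If $M$ has rank $r$ and $P$ has degree at most $n$, then the entrywise image $P(M)$ has rank at most $\binom{r+n}{n}\le(r+1)^n$. Indeed, its rows are spanned by the products of at most $n$ basis rows of $M$.

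**Lemma 4.4.** *Let $\mathcal Z$ be supported in $[-K,K]$. Suppose that it has mass $\tau>0$ outside a set $S$ of $n\ge1$ of its atoms. Then every exact scheme for $\mathcal Z$ with large modulus has $d+1\ge\tau^{-1/n}/(8K^2)$.*

*Proof.* Let $P(z)=\prod_{a\in S}(z-a)$. Every row of $P(M)$ has second moment at most $\tau(2K)^{2n}$, and every column contains a nonzero integer. Lemma 4.1 gives $1\le(r+1)^n(2K)^{2n}\tau$. By Lemma 4.2, $r+1\le2(d+1)$. □

## 5 Linear Schemes for General Distributions

All constructions in this section and the next have integer coefficients. They therefore work for every $q$ exceeding twice the largest absolute noise value.

### 5.1 Coin Flips, Sums, and Mixtures

**Fact 5.1.** *Let $F:\{0,1\}^T\to\mathbb Z$. Suppose that there is an encoding $e:\{0,1\}^T\to\{0,1\}^d$ such that, for each fixed $y$, the value $F(x\oplus y)$ is an integer affine function of $e(x)$. Then $F(\mathbf u)$, for uniform $\mathbf u$, has an exact scheme of dimension $d$.*

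*Also, an integer affine combination of independent variables with exact schemes has an exact scheme whose dimension is the sum of theirs.*

*Proof.* For the first claim, the Dealer picks $x$ and the Player picks $y$. If either is uniform, then so is $x\oplus y$. For the second, run the schemes independently. □

Our mixtures need weights of high precision. The next lemma provides them with a table whose entries are not equally likely.

**Lemma 5.2 (Weighted Table).** *Let $\pi$ be a distribution on a finite set $S$. Suppose that its probabilities are at least $\pi_{\min}>0$ and have a common denominator $H<2^\beta$. There are a distribution $\nu$ on at most $2\beta\lceil3/\pi_{\min}\rceil$ positions and a random labeling $\phi$ of these positions by $S$ such that:*

1. *for every outcome of $\phi$, the label of a $\nu$-random position has distribution $\pi$;*
2. *the label of every fixed position has distribution $\pi$.*

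*Proof.* We first write $H=g_1+\dots+g_h$ with $h\le2\beta$, $g_h=1$, and $g_{i-1}/g_i\in\{1,2\}$. Take $1,2,\dots,2^{a-1}$, where $a$ is maximal with $2^a-1\le H$. The remainder is below $2^a$, so its binary expansion uses only these powers. Add those terms and sort in nonincreasing order.

Let $c=\lceil3/\pi_{\min}\rceil$. Level $i$ consists of $c$ positions, each with probability $g_i/(cH)$. Define
$$x^{(i)}=\frac{g_1+\dots+g_i}{g_i}\,c\pi\in\mathbb R^S.$$
The entries of this vector are multiples of $1/H$, and their sum is an integer.

Round $x^{(i)}$ by systematic sampling [15]. That is, add one uniform element of $\{0,1/H,\dots,(H-1)/H\}$ to all its partial sums, round these down, and take successive differences. The resulting integer vector $R^{(i)}$ has mean $x^{(i)}$ and the same sum as $x^{(i)}$. It differs from $x^{(i)}$ by less than 1 in each entry. In particular, $R^{(h)}=cH\pi$.

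Put $n^{(1)}=R^{(1)}$ and $n^{(i)}=R^{(i)}-(g_{i-1}/g_i)R^{(i-1)}$ for $i>1$. The same formulas applied to the vectors $x^{(i)}$ give $c\pi$. Thus $n^{(i)}$ is an integer vector with sum $c$ and mean $c\pi$. Each entry is within 3 of its mean, and so is nonnegative.

Label level $i$ by a uniformly random arrangement with label counts $n^{(i)}$. Property 2 follows from $\mathbb E\,n^{(i)}=c\pi$. Property 1 follows from the telescoping identity $\sum_ig_in^{(i)}=R^{(h)}=cH\pi$. □

**Lemma 5.3 (Mixtures).** *Let $\pi$ be as above, and suppose that each $\mathcal Z_j$, $j\in S$, has an explicit exact scheme of dimension $d_j$. Then the mixture $\sum_j\pi_j\mathcal Z_j$ has an explicit exact scheme of dimension $O\big((\beta/\pi_{\min})\sum_j(d_j+1)\big)$.*

*Proof.* The Dealer independently samples $\phi$ and a vector $w_j$ for each component. For every position $z$ and label $j$, it commits to the block $\mathbf 1[\phi(z)=j]\cdot(1,w_j)$. A vector is admissible if it has this form for admissible vectors $w_j$ and a labeling with Property 1. This can be checked efficiently.

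The Player independently samples $z\sim\nu$ and a map $\ell_j$ for each component. The noise is $\sum_j\mathbf 1[\phi(z)=j]\,\ell_j(w_j)$, which is linear in the committed vector. Property 1 and the row conditions of the components give the row condition. Property 2 and their column conditions give the column condition. □

### 5.2 Rare Values from Polynomials

**Lemma 5.4.** *Let $v\ge2$ be a power of two, let $1\le j\le v$, and let $T\ge0$ be an integer with $2^T\le v^j$. There is a function $F:\{0,1\}^T\to\{0,\dots,j\}$ such that $F(u)=j$ exactly when $u=0$, and*
$$\Pr[F(\mathbf u)=i]\le(j/v)^i\qquad(0<i<j).$$
*The distribution of $F(\mathbf u)$ is efficiently computable and has an explicit exact scheme of dimension $jv$.*

*Proof.* If $T=0$, take the constant $j$. Otherwise let $n=\lceil T/\log v\rceil\le j$. Read $u$, padded with zeros, as the coefficients of a polynomial $P_u\in\mathbb F_v[X]$ of degree less than $n$, starting with the constant term. Let $F(u)$ be the number of zeros of $P_u$ among $j$ fixed field elements.

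If $u\ne0$, then $F(u)\le n-1<j$. The first $n-1$ coefficients of $P_{\mathbf u}$ are uniform and independent of the last. Its values at any $i\le n-1$ points are therefore independent and uniform. A union bound gives $\Pr[F(\mathbf u)=i]\le\binom jiv^{-i}$.

The number of nonzero $u$ for which $P_u$ vanishes on $i$ given points is $2^Tv^{-i}-1$ for $i<n$, and zero for $i\ge n$. Inclusion–exclusion then computes the distribution.

Finally, $P_{x\oplus y}=P_x+P_y$, so $F(x\oplus y)$ counts the evaluation points at which $P_x$ and $P_y$ agree. Encode $x$ by the $jv$ indicators $\mathbf 1[P_x(\alpha)=a]$, one for each evaluation point $\alpha$ and each $a\in\mathbb F_v$, and apply Fact 5.1. Admissibility is checked by interpolation. □

**Theorem 5.5 (restated Theorem 2).** *Let $\mathcal Z,K,\beta,\Lambda$ be as in Theorem 2. Then $\mathcal Z$ has an explicit exact scheme of dimension $O(\beta K^5\Lambda)$. With large modulus, every exact scheme has $d+1\ge\Lambda/(8K^3)$ in the nonincreasing case, and $d+1\ge\sqrt\Lambda/(16K^3)$ in the symmetric unimodal case.*

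*Proof.* **Components:** Let $S$ be the support. Since $0$ is a mode, $p_0\ge1/(3K)$. Put $\gamma=1/(12K^2)$, and choose a power of two $v\in[2K\Lambda,4K\Lambda)$.

For $j\in S$, let $T_j\ge0$ be the largest integer with $2^{T_j}p_j\le\gamma$, or let $T_j=0$ if $p_j>\gamma$. In both cases $2^{T_j}p_j>\gamma/2$. Note that $T_0=0$, and that $2^{T_j}\le1/p_j\le v^{|j|}$ for $j\ne0$.

Let $F_0$ be the constant 0. For $j\ne0$, let $F_j$ be $\operatorname{sign}(j)$ times the function of Lemma 5.4 with parameters $v$, $|j|$, and $T_j$. Its values lie between $0$ and $j$, and hence in $S$. Write $N_j(i)=|F_j^{-1}(i)|$. Then $N_j(j)=1$, and
$$2^{-T_j}N_j(i)\le(K/v)^{|i|}\le\Lambda^{-|i|}\le p_i\qquad(i\in S\setminus\{0,j\}).\tag{2}$$

**Weights:** In order of decreasing $|i|$, define
$$y_i=p_i-\sum_{j:\,|j|>|i|}y_jN_j(i),\qquad \pi_i=2^{T_i}y_i.$$
We show by induction that $p_i/2\le y_i\le p_i$. Only components with $T_j>0$ contribute to the sum. Each of these has $0<\pi_j\le\gamma$, so their total weight is at most $2K\gamma=1/(6K)$. For $i\ne0$, inequality (2) bounds the sum by $p_i/(6K)$. For $i=0$, the sum is at most $1/(6K)\le p_0/2$. This completes the induction.

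By definition,
$$\sum_j\pi_j\Pr[F_j(\mathbf u)=i]=\sum_jy_jN_j(i)=p_i.$$
Summing over $i$ shows that $\pi$ is a probability distribution, and the mixture is exactly $\mathcal Z$. Each $\pi_j$ exceeds $\gamma/4$. Each is also an integer combination of the $p_i$, so $\pi$ has the same common denominator. There are at most $3K$ components, each of dimension at most $Kv$. Lemma 5.3 gives dimension $O(\beta K^2\cdot K\cdot Kv)=O(\beta K^5\Lambda)$.

**Lower bounds:** Let $i>0$ attain the maximum that defines $\Lambda$. In the nonincreasing case, apply Lemma 4.4 to $\{0,\dots,i-1\}$, with $n=i$ and $\tau\le Kp_i$. Then $\tau^{-1/n}\ge\Lambda/K$. In the symmetric case, apply it to $\{z:|z|<i\}$, with $n=2i-1$ and $\tau\le2Kp_i$. Then $\tau^{-1/n}\ge\tau^{-1/(2i)}\ge\sqrt\Lambda/(2K)$. □

### 5.3 Laplace and Gaussian Noise

Wide distributions are first split into narrow pieces. We use the binary decomposition of geometric variables from [11], and Gaussian convolution as in [17].

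**Theorem 5.6 (restated Theorem 3).** *For sufficiently large $\lambda$, $0<\epsilon\le1$, and $\sigma\ge1$, the discrete Laplace and Gaussian distributions are within $e^{-\lambda}$ of distributions with explicit exact schemes. The dimensions are $O((\lambda+\log(1/\epsilon))^6)$ and $e^{\sqrt\lambda/\sigma}\,\mathrm{poly}(\lambda,\log\sigma)$, respectively. A Gaussian scheme with error $e^{-\lambda}$ and large modulus has $d\ge e^{\sqrt\lambda/(24\sigma)}/(12\lambda)$.*

*Proof.* Set $\lambda'=\lceil\lambda+\log(1/\epsilon)\rceil+c$ in the Laplace case and $\lambda'=\lceil\lambda+\log\sigma\rceil+c$ in the Gaussian case, where $c$ is a large integer constant.

We *trim* a distribution with mode 0 as follows. Keep the atoms in $[-K,K]$, round the probabilities of nonzero atoms down to $O(\lambda')$ binary digits, and put the remaining mass at 0. Suppose that $K=O(\lambda')$, that the discarded tail has mass $O(e^{-\lambda'})$, and that every kept atom has mass at least $e^{-O(\lambda')}$. Then trimming has error $O(e^{-\lambda'})$ and at worst halves each kept probability.

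**Laplace:** The distribution is that of the difference of two independent geometric variables, with probabilities proportional to $e^{-\epsilon n}$ for $n\ge0$. These probabilities factor over the binary digits of $n$. Choose $k\ge0$ with $1\le2^k\epsilon<2$. The noise is then distributed as
$$\sum_{i<k}2^i(\mathbf B_i-\mathbf B_i')+2^k\mathbf Y.$$
All these variables are independent. The variables $\mathbf B_i,\mathbf B_i'$ are Bernoulli with mean $1/(1+e^{2^i\epsilon})\in[1/4,1/2]$, and $\mathbf Y$ is discrete Laplace with parameter $2^k\epsilon$.

Round each Bernoulli mean to $O(\lambda')$ digits. As a mixture of two constants, each Bernoulli variable has dimension $O(\lambda')$ by Lemma 5.3. Trim $\mathbf Y$ with $K=\lambda'$. Then $\Lambda=O(1)$, so Theorem 5.5 gives dimension $O(\lambda'^6)$. Combine the pieces by Fact 5.1. The total error is $O((k+1)e^{-\lambda'})\le e^{-\lambda}$.

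**Gaussian upper bound:** Put $\sigma_1=3\sqrt{\lambda'}$. If $\sigma\le3\sigma_1$, trim with $K=\lceil\sigma\sqrt{2\lambda'}\rceil=O(\lambda')$. By (1),
$$\Lambda\le8\sigma e^{K/2\sigma^2}=O(\sigma)\,e^{\sqrt{\lambda'}/\sigma}.$$
Since $\sqrt{\lambda'}/\sigma\le\sqrt\lambda/\sigma+O(1)$, Theorem 5.5 gives the claim.

Otherwise write $\sigma^2=\sigma_1^2+4\sigma_2^2$, so that $\sigma_1<\sigma_2\le\sigma/2$. Let $\mathbf X$ and $\mathbf Y$ be independent discrete Gaussians of scales $\sigma_1$ and $\sigma_2$. Completing the square gives
$$\Pr[\mathbf X+2\mathbf Y=z]\ \propto\ e^{-z^2/2\sigma^2}\sum_{y\in\mathbb Z}e^{-(y-c_z)^2/2\rho^2}$$
for some real $c_z$, where $\rho^{-2}=4\sigma_1^{-2}+\sigma_2^{-2}\le1/\lambda'$. By Poisson summation, the sum is $\rho\sqrt{2\pi}\,(1+O(e^{-2\pi^2\rho^2}))$ uniformly in $c_z$. Thus $\mathbf X+2\mathbf Y$ is within $O(e^{-\lambda'})$ of the target.

Repeat this step on $\mathbf Y$, keeping $\lambda'$ fixed. We obtain at most $1+\log\sigma$ pieces with scales in $[\sigma_1,3\sigma_1]$. After trimming, each has dimension $\mathrm{poly}(\lambda')$. The total error is $O((1+\log\sigma)e^{-\lambda'})\le e^{-\lambda}$.

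**Gaussian lower bound:** The columns are nonconstant, so $d\ge1$, and the real rank $r$ of $M$ is at most $3d$. We may assume that $\sigma\le\sqrt\lambda$, since otherwise the claimed bound is below 1.

Put $j=\lfloor\sigma\sqrt\lambda\rfloor\le\lambda$. By (1), the Gaussian gives $j$ probability at least $e^{-\lambda/2}/(4\sigma)>e^{-\lambda}$, so every column contains $j$. In every row, the entries of absolute value at least $j$ have $\nu$-mass at most $\tau:=3e^{-\lambda/4}$.

A few entries could be very large, so we remove their columns. Choose $r$ rows that span a parallelepiped of maximum volume in the row space, as in [4]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $G$ be the set of columns on which all the chosen rows have absolute value below $j$. Then $\nu(G)\ge1-r\tau$, and every entry in these columns has absolute value at most $rj$.

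Let $P(z)=\prod_{|i|<j}(z-i)$. Let $A$ equal $P(M)$ on $G$ and zero elsewhere. Its rank is at most $(r+1)^{2j}\le(2rj)^{2j}$, and its rows have second moment at most $\tau(2rj)^{4j}$. Every column in $G$ contains $P(j)\ge1$. Lemma 4.1 gives $1-r\tau\le\tau(2rj)^{6j}$, and hence $1\le2\tau(2rj)^{6j}$. Therefore
$$6d\lambda\ \ge\ 2rj\ \ge\ (e^{\lambda/4}/6)^{1/(6j)}\ \ge\ \tfrac12e^{\sqrt\lambda/(24\sigma)}.\qquad\square$$

## 6 Answering Counting Queries with Optimal Dimension

Privacy requires noise that occasionally reaches about $L/\epsilon$. By Lemma 4.1, a scheme of dimension $d$ typically reaches only $O(\sqrt d)$ standard deviations. This gives the lower bound.

**Theorem 6.1 (restated Theorem 4, part 2).** *Let $\epsilon,\delta,L$ be as in Theorem 4. Suppose that a linear scheme with large modulus satisfies:*

- *$\mathbb E_{\ell\sim\nu}M(w,\ell)^2\le(s/\epsilon)^2$ for every $w\in W$;*
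- *for independent $w\sim\mu$ and $\ell\sim\nu$, the pairs $(\ell,M(w,\ell))$ and $(\ell,M(w,\ell)+1)$ are $(\epsilon,\delta)$-close.*

*Then $d\ge L^2/(384s^2)$.*

*Proof.* The second condition excludes $d=0$, so the real rank satisfies $r\le3d$. Put $B=\lfloor s\sqrt{2r}/\epsilon\rfloor$. Let $G$ be the set of columns whose entries all lie in $[-B,B]$. By Lemma 4.1 and Markov's inequality, $\nu(G)\ge1/2$.

Let $a_t=\Pr[\ell\in G,\ M(w,\ell)\ge t]$. Then $a_{B+1}=0$ and $a_{-B}\ge1/2$. Privacy gives $a_t\le e^\epsilon a_{t+1}+\delta$, so
$$\frac12\le\delta\sum_{i=0}^{2B}e^{i\epsilon}\le\frac\delta\epsilon\,e^{(2B+1)\epsilon}.$$
Since $\sqrt\delta\le\epsilon\le1$ and $L\ge7$, we obtain $2B\epsilon\ge L/2-\ln2-1\ge L/4$. Thus $s\sqrt{6d}\ge L/8$. □

For a matching construction, we count windows of $b$ consecutive zeros in a random string. Such counts are classical in the theory of runs [14], and $b=1$ gives the Binomial distribution. Increasing $b$ makes a run harder to start, which lowers the variance. A run still continues with probability $1/2$, which keeps the tail heavy enough for privacy.

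**Construction 6.1 (Run Mechanism).** Let $b\ge1$ and $T=2\lceil32L\rceil$. Let $m$ be the power of two in $[15/\epsilon,30/\epsilon)$. For $u\in\{0,1\}^T$, set $u_i=0$ for $i\le0$ and define
$$X(u)=\sum_{t=1}^T\mathbf 1[u_{t-b+1}=\dots=u_t=0].$$
Take independent uniform $\mathbf u,\mathbf u'\in\{0,1\}^T$ and $\mathbf U,\mathbf U'\in\{0,\dots,m-1\}$. The noise is
$$\mathbf Z=m\big(X(\mathbf u)-X(\mathbf u')\big)+\mathbf U+\mathbf U'-(m-1).$$

**Theorem 6.2 (implies Theorem 4, part 1).** *Let $\epsilon,\delta,L$ be as in Theorem 4. The variable $\mathbf Z$ has an explicit exact scheme of dimension $O(L2^b)$. It has mean zero and variance at most $13m^2(1+T2^{-b})$. The variables $\mathbf Z$ and $\mathbf Z+1$ are $(\epsilon,\delta)$-close.*

*Proof.* **Dimension:** Encode $x\in\{0,1\}^T$ by the products of all nonempty subsets of the bits in each window. For fixed $y$, each summand of $X(x\oplus y)$ is an integer multilinear polynomial in one window of $x$. Fact 5.1 gives dimension at most $T2^b$ for $X(\mathbf u)$. Each of $\mathbf U$ and $\mathbf U'$ is a weighted sum of $\log m$ fair bits, and $\log m=O(L)$ because $\epsilon\ge\sqrt\delta$.

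**Accuracy:** The mean is zero by symmetry. The summands of $X$ with $t<b$ total at most the number of leading zeros of $\mathbf u$, which has second moment at most 3. Two summands with indices $t,t'\ge b$ are independent if $|t-t'|\ge b$. Otherwise their covariance is at most $2^{-b-|t-t'|}$. The sum of the summands with $t\ge b$ therefore has variance at most $3T2^{-b}$. Hence $\operatorname{Var}X\le6(1+T2^{-b})$, and
$$\operatorname{Var}\mathbf Z=2m^2\operatorname{Var}X+\frac{m^2-1}{6}\le13m^2(1+T2^{-b}).$$

**Privacy:** Call $u$ *good* if $u_i=u_{i+1}=1$ for at least $T/16$ indices $i$. The number of odd indices with this property is $\mathrm{Binomial}(T/2,1/4)$. By a Chernoff bound, $\mathbf u$ is bad with probability at most $e^{-T/64}\le\delta$.

Write $u=0^{a_0}10^{a_1}\cdots10^{a_k}$. Then
$$X(u)=a_0+\sum_{h\ge1}\max\{a_h-b+1,0\}.$$
Given $i$ with $u_i=u_{i+1}=1$, delete $u_i$ and prepend a zero. This removes an empty block and increases $a_0$ by one, so it increases $X$ by exactly one. The new string and $i$ together determine $u$. Counting the pairs $(u,i)$ gives
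$$\Pr[X(\mathbf u)=j,\ \mathbf u\text{ good}]\le16\Pr[X(\mathbf u)=j+1].\tag{3}$$

Let $\mathbf Y=X(\mathbf u)-X(\mathbf u')$ and $y_j=\Pr[\mathbf Y=j]$. Applying (3) to $\mathbf u$ and to $\mathbf u'$ gives
$$\max\{y_{j-1},y_j\}\le16\min\{y_{j-1},y_j\}+e_j,\tag{4}$$
where $e_j=\Pr[\mathbf Y=j-1,\ \mathbf u\text{ bad}]+\Pr[\mathbf Y=j,\ \mathbf u'\text{ bad}]$. Note that $\sum_je_j\le2\delta$.

Let $f$ be the probability mass function of $m\mathbf Y+\mathbf U+\mathbf U'$. For $z=mj+t$ with $0\le t<m$,
$$f(z)=\frac{(t+1)y_j+(m-1-t)y_{j-1}}{m^2},\qquad f(z-1)=\frac{ty_j+(m-t)y_{j-1}}{m^2}.$$
Both values are at least $\min\{y_{j-1},y_j\}/m$, and they differ by $|y_j-y_{j-1}|/m^2$. By (4), each is at most $1+15/m\le e^\epsilon$ times the other, plus $e_j/m^2$. Over all $z$, these additive terms sum to at most $2\delta/m\le\delta$. □

To deduce part 1 of Theorem 4, note that $13m^2\le c_0/\epsilon^2$ for an absolute constant $c_0$. Given $s\ge C:=\sqrt{2c_0}$, choose the least $b\ge1$ with $c_0T2^{-b}\le s^2/2$. The variance is then at most $s^2/\epsilon^2$, and $2^b=O(1+L/s^2)$. The dimension is $O(L+L^2/s^2)$, as claimed.

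**Remark 6.1 (Total Cost of Certification).** Every value committed in Construction 6.1 is a bit or a product of two earlier committed values. Generating the noise therefore takes $O(L+L^2/s^2)$ exponentiations, including the proof of admissibility. By Proposition 3.1, the scheme can replace the Binomial RVCS in Construction 4.3 of [5]. The query phase is unchanged, and the analyst still checks a single Pedersen opening.
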